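# Discriminative Feature Feedback on the Full Boolean Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from discriminative feature feedback, a teacher who divides the domain into $m$ components corrects each mistake with a label and a separating feature. Dasgupta and Sabato (2020) proved that $\Omega(m^2)$ mistakes can be forced. However, their hard instance labels only an exponentially small part of the feature space. In this paper we study concepts defined on all of $\{0,1\}^d$, and determine the optimal dimension-free mistake bound up to one factor of $\log m$. Suppose that no component is redundant, that at most $r$ components share a label, and that there are $k$ exceptions. We prove a lower bound of $\Omega(k+m(r+\log m))$ and an upper bound of $O(k+m(r+\log m)\log m)$ on the expected number of mistakes. For distinct labels, the case used to prove the quadratic lower bound, the rate on the cube is thus nearly linear. The upper bound rests on a new count of subcube covers.

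## 1 Introduction

Discriminative feature feedback (Dasgupta et al., 2018) models an annotator who can say why two instances differ. The learner supports each prediction with an earlier example. When the prediction is wrong, the teacher names a feature that tells the two apart. If the teacher thinks of the domain as a union of $m$ components, then $m^2$ mistakes suffice, however many features there are.

Dasgupta and Sabato (2020) extended the model to allow $k$ exceptions, and proved an $\Omega(m^2)$ lower bound that holds even without them. Later work improved the dependence on $k$. Sabato (2023) obtained $m(m-1)+mk$ mistakes, and $2m(m-1)+6k$ expected mistakes when each component has its own label. Bar Oz et al. (2025) studied general teacher classes. For components described by conjunctions, their bound is the number of conjunctions times their length, which is again quadratic in the worst case.

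The quadratic term therefore appears to be settled. Yet each component in the lower-bound construction fixes $m-1$ features, so together they cover at most an $m2^{1-m}$ fraction of the feature vectors. The model permits this, since its domain can be any set. But formulas and decision trees assign a label to *every* vector. We ask how far the mistake bounds can be improved for such concepts.

**Our contributions.** The answer is governed by $r$, the largest number of components that share a label (Section 3).

First, we construct minimum-size representations on the cube that force $\Omega(k+m(r+\log m))$ mistakes (Theorem 1). The term $mr$ is obtained with exponentially many features. A second construction, with two labels and at most $m$ features, forces $\tilde\Omega(m^{13/8})$ mistakes however helpful the teacher is (Theorem 3).

Second, we bound the number of representations (Theorem 4). In particular, $\{0,1\}^m$ has only $2^{O(m\log^2m)}$ partitions into $m$ subcubes. Subcube partitions have been counted as a function of the dimension (Alon et al., 2024), and for a fixed number of equal parts (Tarannikov, 2024). In terms of the number of parts, we know of no earlier bound below the immediate $2^{O(m^2)}$.

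Finally, we give a robust algorithm that makes $10k+O(m(r+\log m)\log m)$ expected mistakes, with no dependence on the number of features (Theorem 6). For $r=1$, this replaces the $m^2$ in the best known bound by $m\log^2m$. The algorithm is not computationally efficient.

## 2 Preliminaries

We use the model of Dasgupta and Sabato (2020). A *representation* is a family $\mathcal G=\{G_1,\dots,G_m\}$ of components that cover the domain $\mathcal X$, with labels $\ell(G_i)$. Any two components with different labels are *separated* by some feature, which is true on all of one and false on all of the other. Each $x$ is assigned a fixed component $G(x)\ni x$. The true label $c^*(x)$ equals $\ell(G(x))$ outside a fixed set $M$ of at most $k$ *exceptions*.

The learner first receives a labeled example $(x_0,y_0)$. Each round then runs as follows.

- An example $x$ arrives.
- The learner predicts a label $\hat y$, and presents an earlier example $\hat x$ with that label as its *explanation*.
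- If $\hat y\ne c^*(x)$, the teacher returns $c^*(x)$ and a feature. This feature separates $G(x)$ from $G(\hat x)$ if $x,\hat x\notin M$, and is arbitrary otherwise.

The case $k=0$ is called *perfect annotation*. Learners may be randomized. Dasgupta and Sabato also require the teacher to use one fixed feature for each pair of components. Our lower bounds respect this requirement, and our upper bound does not need it.

Logarithms are in base 2, and $e_i$ denotes a unit vector. A *subcube* $Q\subseteq\{0,1\}^d$ fixes the coordinates in a set $\mathrm{pos}(Q)$ to 1 and those in a set $\mathrm{neg}(Q)$ to 0. Two subcubes are disjoint exactly when they fix some coordinate to opposite values. A cover of the cube by subcubes is *irredundant* if no proper subfamily is a cover. We use the following result, usually stated for minimally unsatisfiable formulas.

**Tarsi's lemma** (Aharoni and Linial, 1986). *In an irredundant cover of $\{0,1\}^d$ by $m$ subcubes, at most $m-1$ coordinates are fixed by some subcube.*

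## 3 A feedback model on the full cube

From now on $\mathcal X=\{0,1\}^d$, and the features are the coordinates and their negations. The dimension $d$ is arbitrary. So is the stream, which may visit only a few points of the cube.

The *hull* $Q_i$ of a component $G_i$ is the smallest subcube containing it. A feature separates two components exactly when it separates their hulls. Hence hulls with different labels are disjoint, and the hulls themselves represent the same concept.

We call $\mathcal G$ *irredundant* if its hulls form an irredundant cover. Every minimum-size representation of a concept is irredundant, since a superfluous hull could be dropped.

We say that $\mathcal G$ has *multiplicity $r$* if each label is used by at most $r$ components. In this case each hull meets at most $r-1$ others. When $r=1$, the hulls partition the cube and irredundancy is automatic.

## 4 Lower bounds on the full cube

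Our first result limits what any algorithm can gain from a complete domain.

**Theorem 1.** *Let $m\ge6$, $1\le r\le m$ and $k\ge0$. For a suitable $d$, every learner makes*
$$\Omega\big(k+m(r+\log m)\big)$$
*expected mistakes on some stream. The stream has at most $k$ exceptions with respect to a minimum-size representation on $\{0,1\}^d$ that has at most $m$ components and multiplicity $r$.*

Section 6 shows that this is tight up to a factor of $\log m$ for irredundant representations on the cube. Neither of these two conditions can be removed.

**Proposition 2.** *Under perfect annotation, $\Omega(m^2)$ expected mistakes can be forced in each of the following cases:*

*(a) The domain is a full cube, $r=2$, and the representation may be redundant.*

*(b) The domain is a subset of $\{0,1\}^d$ with $d<m$, and $r=1$.*

Part (b) also shows that the small number of relevant features given by Tarsi's lemma does not by itself reduce the number of mistakes.

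The term $mr$ in Theorem 1 uses a teacher who never mentions one crucial feature, which is hidden among exponentially many others. The next theorem shows that shared labels have a polynomial cost even without this device.

**Theorem 3.** *For all large $m$ there is a $d\le m$ such that the two-label concepts on $\{0,1\}^d$ with a representation of size at most $m$ have VC dimension $\Omega(m^{13/8}/\log^5m)$. Every learner makes $\Omega(m^{13/8}/\log^6m)$ expected mistakes on some such concept, however the teacher chooses its features.*

These concepts are the functions whose DNF size and CNF size sum to at most $m$, a class studied by Bshouty (1995). If the subcubes are required to be disjoint, Theorem 4 below bounds the VC dimension by $O(m\log^2m)$ for $d\le m$. The proofs for this section appear in the appendix.

## 5 The number of representations

Let $\mathcal C(m,r)$ be the set of ordered irredundant covers of $\{0,1\}^m$ by at most $m$ subcubes, each of which meets at most $r-1$ others. By Tarsi's lemma, the hulls of any irredundant representation of size at most $m$ and multiplicity $r$ form a member of $\mathcal C(m,r)$, once the coordinates they fix are renamed.

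**Theorem 4.** *For $m\ge2$, $\ \log|\mathcal C(m,r)|=O(m(r+\log m)\log m)$.*

A single subcube can take $\Theta(m)$ bits to describe. We show that in a cover, it can be assembled from a few others. The proof uses the greedy argument for finding a small dominating set in a tournament (Erdős, 1963).

**Lemma 5.** *The subcubes of any cover in $\mathcal C(m,r)$ can be listed so that, for each $Q$, the set $\mathrm{pos}(Q)$ differs in fewer than $2r$ elements from a union of at most $\lceil\log m\rceil$ sets $\mathrm{pos}(R)$ with $R$ listed before $Q$.*

*Proof.* Identify points with subsets of $[m]$. Suppose that a proper subfamily has been listed. By irredundancy it leaves some point uncovered. Let $z$ be an inclusion-minimal uncovered point, and list next a subcube $Q$ of the cover that contains $z$.

For each $j\in z$, some earlier subcube $R_j$ contains $z\setminus\{j\}$. Since $z\notin R_j$,
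$$\mathrm{pos}(R_j)\subseteq z\setminus\{j\},\qquad \mathrm{neg}(R_j)\cap z=\{j\}.\tag{1}$$
In particular, the subcubes $R_j$ are distinct.

We first compare $z$ with its subset $\mathrm{pos}(Q)$. If $j\in z\setminus\mathrm{pos}(Q)$, then $z\setminus\{j\}$ lies in both $Q$ and $R_j$. Hence $|z\setminus\mathrm{pos}(Q)|\le r-1$.

Next, draw an arc $j\to j'$ whenever $j'\in\mathrm{pos}(R_j)$. If distinct $j,j'\in z$ have no arc in either direction, then by (1) both $R_j$ and $R_{j'}$ contain $z\setminus\{j,j'\}$. So each $j$ is non-adjacent to at most $r-1$ other elements.

It follows that any $S\subseteq z$ with $|S|>r$ spans at least $|S|(|S|-r)/2$ arcs. Thus some $j\in S$ has $|\mathrm{pos}(R_j)\cap S|\ge(|S|-r)/2$. Removing $\mathrm{pos}(R_j)$ from $S$ at least halves $|S|-r$.

Start from $S=z$, where $|S|-r<m$. After at most $\lceil\log m\rceil$ such steps, $|S|\le r$. The union of the chosen sets $\mathrm{pos}(R_j)$ is then a subset of $z$ that misses at most $r$ of its elements. It therefore differs from $\mathrm{pos}(Q)$ in at most $2r-1$ elements. ∎

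*Proof of Theorem 4.* Fix the number of subcubes. By Lemma 5, the sets $\mathrm{pos}(Q)$, suitably ordered, form one of at most $(m+1)^{m(\lceil\log m\rceil+2r)}$ lists. Complementing all coordinates gives the same bound for the sets $\mathrm{neg}(Q)$. The two lists and two permutations determine the ordered cover. ∎

## 6 Robust feature feedback on the full cube

Applying the halving algorithm to Theorem 4 would cost an additional $m\log d$ mistakes for locating the relevant coordinates. We now use the teacher's feedback to remove the dependence on $d$, while tolerating exceptions.

**Theorem 6.** *Let $m\ge2$ and $1\le r\le m$. Suppose that the teacher has an irredundant representation on $\{0,1\}^d$ of size at most $m$ and multiplicity $r$, with at most $k$ exceptions. On every stream, even an adaptively chosen one, the expected number of mistakes of the algorithm* CubeDFF *is at most*
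$$10k+O\big(m(r+\log m)\log m\big).$$

The algorithm needs $m$ and $r$, but not $k$. In the proof, $k$ serves only to bound the mistakes made on exceptions. Hence on an i.i.d. stream of length $T$ with exception rate $\epsilon$, the expected mistake rate is at most $10\epsilon+O(m(r+\log m)\log m/T)$.

### 6.1 Robust algorithm for the full cube

CubeDFF is a weighted-majority algorithm (Littlestone and Warmuth, 1994). As in Ben-David et al. (2009), its experts guess the times at which certain events occur. Two further ideas come from Sabato (2023): accepting new explanation examples at random, and accounting separately for discovering features and for using them.

The algorithm keeps *records*. Record 0 holds the label $y^{(0)}=y_0$. For $j\ge1$, record $j$ holds the label $y^{(j)}$ and the coordinate $v^{(j)}$ returned at the $j$th mistake.

An *expert* $h$ consists of:

- a cover $(Q_1,Q_2,\dots)\in\mathcal C(m,r)$;
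- for each $u\in[m]$, a guess $\tau_u$ of the record that names its coordinate $u$;
- for each $i\in[m]$, a guess $\sigma_i$ of a record whose example belongs to component $i$.

The guesses range over $\{0,1,2,\dots\}\cup\{\infty\}$. Set $\pi(j)=\frac1{(j+2)(j+3)}$ and $\pi(\infty)=\frac12$. The initial weight of $h$ is $|\mathcal C(m,r)|^{-1}\prod_u\pi(\tau_u)\prod_i\pi(\sigma_i)$, and these weights sum to 1.

After $n$ mistakes, say that $x$ *fits* $Q_i$ if the following holds for every $u$ fixed by $Q_i$ with $1\le\tau_u\le n$: coordinate $v^{(\tau_u)}$ of $x$ has the value that $Q_i$ gives to $u$. The expert proposes the list of labels
$$L_h(x)=\{y^{(\sigma_i)}:\ \sigma_i\le n\text{ and }x\text{ fits }Q_i\}.$$

For each label $y$, the algorithm also keeps a *pool* $P_y$ of explanations, and the number $n_y$ of records with label $y$. Initially $P_{y_0}=\{x_0\}$, and the other pools are empty.

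**Algorithm CubeDFF.** On each example $x$:

1. If $x=x_0$, or $x$ has caused a mistake before, predict its known label with explanation $x$ and end the round.
2. Let $q(y)$ be the fraction of the total weight on experts with $y\in L_h(x)$. Among labels with a nonempty pool, predict a label $\hat y$ that maximizes $q$.
3. Draw the explanation uniformly from $P_{\hat y}$.
4. If the teacher returns a label $y\ne\hat y$ and a feature:
   - Halve the weight of every expert, except those with $y\in L_h(x)$ and $\hat y\notin L_h(x)$.
   - Create the next record, and increase $n_y$ by one.
   - With probability $\min\{1,5r/n_y\}$, add $x$ to $P_y$.

All guesses larger than $n$ have behaved identically so far, so $q$ can be computed in finite time.

### 6.2 Mistake bound for the full cube

It suffices to consider streams of a fixed finite length. Let $N$ be the number of mistakes and let $\mu=\mathbb EN$. Step 1 never errs, so each example causes at most one mistake. We first show that mistakes reduce the total weight.

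**Lemma 7.** *Each mistake multiplies the total weight by at most $3/4$.*

*Proof.* The first recorded example with a given label always enters its pool. Thus a label with an empty pool is on no list, and $q(y)\le q(\hat y)$ for all $y$. The experts that are spared have a fraction at most $\min\{q(y),1-q(\hat y)\}\le1/2$ of the weight. ∎

Next, we single out an expert that is rarely penalized. Let $V$ be the set of coordinates fixed by the teacher's hulls. By Tarsi's lemma $|V|<m$, and we identify $V$ with a subset of $[m]$. A coordinate is *revealed* once it appears in a record. The *representative* of $G_i$ is the first non-exception $x$ with $G(x)=G_i$ that enters a pool.

Let $h^*$ be the expert whose cover consists of the teacher's hulls, whose $\tau_u$ is the record that first reveals $u\in V$, and whose $\sigma_i$ is the record of the representative of $G_i$. All remaining guesses are $\infty$.

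Although $h^*$ is defined in hindsight, its list in each round is determined by the past. The list holds the labels of those components that have a representative and whose hull agrees with $x$ on all revealed coordinates.

Call a mistake on $x\notin M$ *type A* if $G(x)$ has no representative yet. Call it *type B* if $G(x)$ has a representative and $\hat y\in L_{h^*}(x)$. Let $N_A$ and $N_B$ count these mistakes.

**Lemma 8.** *In every run, $\ \frac25N\le\log|\mathcal C(m,r)|+4m\log(N+3)+k+N_A+N_B$.*

*Proof.* If $x\notin M$ and $G(x)$ has a representative, then $c^*(x)\in L_{h^*}(x)$. So the weight of $h^*$ is halved at most $k+N_A+N_B$ times. Each of its $2m$ guesses has $\pi$-value at least $(N+3)^{-2}$. By Lemma 7,
$$|\mathcal C(m,r)|^{-1}(N+3)^{-4m}\,2^{-k-N_A-N_B}\le(3/4)^N.$$
Take logarithms, and use $\log(4/3)>2/5$. ∎

We now bound the two types of mistakes.

**Lemma 9.** $\mathbb EN_A\le m+(\mu+1)/5$.

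*Proof.* In a type A mistake, let $p$ be the probability that $x$ enters the pool. Charge $1/p$ if it does, and 0 otherwise. The conditional expectation of the charge is 1, so the expected total charge is $\mathbb EN_A$.

A nonzero charge gives $G(x)$ its representative, so each component is charged at most once. For a component with label $y$, the charge is at most $1+n_y/(5r)$, where $n_y$ takes its final value. Each label has at most $r$ components, and $\sum_yn_y=N+1$. Hence the total charge is at most $m+(N+1)/5$. ∎

**Lemma 10.** $\mathbb EN_B\le m\log m+7mr\log(\mu+3)$.

*Proof.* Whether a round is a type B mistake is determined before the explanation is drawn. In such a round, fix a component $G_i$ that puts $\hat y$ on the list $L_{h^*}(x)$. Charge $|P_{\hat y}|$ if the explanation drawn is the representative of $G_i$, and 0 otherwise. The expected total charge is $\mathbb EN_B$.

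When the charge is nonzero, neither example is an exception, so the teacher separates $G(x)$ from $G_i$. The coordinate it returns is fixed by the hull of $G_i$, and $x$ disagrees with the hull there. By the choice of $G_i$, this coordinate of $V$ was not yet revealed. There are therefore fewer than $m$ nonzero charges. Thus $\mathbb EN_B\le m\,\mathbb EP$, where $P$ is the largest final pool size among the labels of components.

To bound $P$, draw the coins of step 4 in advance. For each of these at most $m$ labels $y$, let $S_y(n)$ be the number of successes among its first $n$ coins, where coin $j$ has bias $\min\{1,5r/j\}$. Then
$$\mathbb E\,2^{S_y(n)}\le\prod_{j\le n}(1+5r/j)\le\prod_{j\le n}(1+1/j)^{5r}=(n+1)^{5r}.$$
Hence $\Xi=\sum_y\sum_{n\ge1}2^{S_y(n)}(n+1)^{-5r-2}$ has $\mathbb E\,\Xi\le m$. In every run,
$$|P_y|\le S_y(N+1)\le\log\Xi+(5r+2)\log(N+2).$$
By Jensen's inequality, $\mathbb EP\le\log m+7r\log(\mu+3)$. ∎

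*Proof of Theorem 6.* Take expectations in Lemma 8, and apply Jensen's inequality and Lemmas 9 and 10. This gives
$$\mu/5\le k+\log|\mathcal C(m,r)|+O(m\log m)+11mr\log(\mu+3).$$
For $a,t>0$ we have $a\log t\le a\log(10a)+t/10$. Apply this with $a=11mr$ and $t=\mu+3$ to obtain
$$\mu/10\le k+\log|\mathcal C(m,r)|+O(mr\log m).$$
Theorem 4 completes the proof. ∎

When $r=1$ and $k=0$, randomness is unnecessary. Keeping only the first example in each pool gives $N_A,N_B\le m$, and Lemma 8 yields a deterministic bound of $O(m\log^2m)$.

## 7 Conclusion

For irredundant representations on the full cube, the optimal dimension-free mistake bound is $k+m(r+\log m)$, up to a factor of $O(\log m)$. The quadratic bound remains necessary with two labels, and drops to nearly linear when few components share a label.

Three questions remain open. We have not closed the logarithmic gap, and we do not know whether an efficient algorithm attains our bound. Also, for two labels and polynomially many features, we have only placed the exponent of $m$ between $13/8$ and $2$.

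## A Deferred proofs

All the lower bounds use the following standard encoding argument.

**Lemma 11.** *Suppose that each $z\in\{0,1\}^T$ specifies a teacher and a stream $x_0,\dots,x_T$ such that:*

- *the first labeled example does not depend on $z$;*
- *the bits $z_1,\dots,z_{t-1}$ determine $x_t$ and two distinct labels, and $z_t$ selects the true label from these two;*
- *the bits $z_1,\dots,z_t$ and the explanation determine a set of at most $B$ features that contains any feature returned in round $t$.*

*Then every learner makes at least $T\log(4/3)/\log(4B)$ expected mistakes for some $z$.*

*Proof.* Fix the learner's random bits, and let $N(z)$ be its number of mistakes. For each round, write down either that the prediction was correct, or else $z_t$ and the index of the returned feature. Simulating the learner recovers $z$ from this description. Hence, with $\theta=1/(4B)$,
$$\sum_z\theta^{N(z)}\le(1+2B\theta)^T=(3/2)^T.$$
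For uniform $z$, Jensen's inequality gives $\theta^{\mathbb EN(z)}\le(3/4)^T$. Take logarithms and average over the learner's random bits. ∎

### Proof of Theorem 1

It suffices to force each of the three terms separately.

**The term $k$.** Use two components, distinguished by the first coordinate. After $x_0$, present $k$ new distinct points with arbitrary binary labels. The teacher returns the first coordinate on which the example and the explanation differ. Lemma 11 applies with $T=k$ and $B=1$.

**The term $m\log m$.** Let $n$ be the largest integer of the form $2^h-1$ with $2n+1\le m$. The coordinates are $u_1,\dots,u_n,v_1,\dots,v_n$. Given $p_1,\dots,p_n\in\{0,\dots,n\}$, order the coordinates as follows. The $u_j$ are in their natural order, and $v_i$ comes after exactly $p_i$ of them, with ties broken by index.

For each coordinate $c$ there is a component with label $c$, consisting of the points whose first 1 is at $c$. The point $x_0=0$ is a further component with its own label. All labels are distinct, so the representation has minimum size and multiplicity 1. The teacher separates components $c$ and $c'$ by the earlier of the two coordinates, and separates $c$ from $\{0\}$ by coordinate $c$.

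The example $e_{v_i}+e_{u_j}$ has label $u_j$ if $p_i\ge j$, and label $v_i$ otherwise. The stream uses such examples to run a binary search for each $p_i$. Lemma 11 applies with $T=nh=\Omega(m\log m)$ and $B=2$.

**The term $mr$.** For $r\le2$ the previous term suffices. Replacing $r$ by $\min\{r,\lfloor m/2\rfloor\}$, we may assume $3\le r\le m/2$. Let $w=\lfloor(r-1)/2\rfloor$, and let $R$ be the largest power of two with $R(4w+2)\le m$.

The coordinates are an address $\gamma\in[R]$ written in binary, vectors $a,b\in\{0,1\}^w$, and one bit $h_Z$ for each table $Z:[R]\times[w]\times[w]\to\{0,1\}$. The concept for $Z$ has label $(\gamma,h_Z)$ if $(a,b)\ne0$, and label $(\gamma,1-h_Z)$ otherwise. For each address $g$, take the following subcubes of $\{\gamma=g\}$:

- *Row $i$:* $h_Z=1$, $a_i=1$, and $b_j=0$ whenever $Z(g,i,j)=0$.
- *Column $j$:* $h_Z=0$, $b_j=1$, and $a_i=0$ whenever $Z(g,i,j)=1$.
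- The $w$ subcubes $\{h_Z=1,\ b_j=1\}$ and the $w$ subcubes $\{h_Z=0,\ a_i=1\}$.
- The two subcubes $\{h_Z=c,\ a=b=0\}$, for $c\in\{0,1\}$.

The concept is constant on each of these subcubes, and each label is used $2w+1\le r$ times. They also cover the cube. A point with $h_Z=1$ lies in a subcube of the third kind if $b\ne0$, in a row if $b=0$ and $a\ne0$, and in a subcube of the fourth kind otherwise. The case $h_Z=0$ is symmetric.

To see that the size is minimum, consider the $R(4w+2)$ points in which $(a,b)$ has at most one 1 and $h_{Z'}=0$ for all $Z'\ne Z$. A subcube containing two of them contains points with different addresses, or points that differ only in $h_Z$, or points that differ only in that one has $(a,b)=0$. In each case the concept is not constant on the subcube. These points must therefore lie in different components.

Let $x_0=0$. For each triple $(g,i,j)$, present the point with $\gamma=g$, $a=e_i$, $b=e_j$, and $h_{Z'}=Z'(g,i,j)$ for every $Z'$. This stream does not depend on $Z$. The point lies in row $i$ if $Z(g,i,j)=1$ and in column $j$ otherwise, and the teacher assigns it to that component. Its label is $(g,Z(g,i,j))$.

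Components with different addresses are separated by the first address bit on which they differ. Within one address, row $i$ and column $j$ are separated by $a_i$ if $Z(g,i,j)=1$, and by $b_j$ otherwise. The component of $x_0$ has the same label as the rows at its address, and is separated from column $j$ by $b_j$. Lemma 11 applies with $B=2$ and $T=Rw^2=\Omega(mr)$. ∎

### Proof of Proposition 2

Let $n$ be the largest power of two with $n\le m/2$. For a tournament $Z$ on $[n]$, define
$$G_i=\{a\in\{0,1\}^n:\ a_i=1,\text{ and }a_j=0\text{ for all }j\text{ that beat }i\},$$
with label $i$. The components $G_i$ and $G_j$ are separated by the coordinate of the winner of $\{i,j\}$, and $e_i+e_j$ lies in the winner's component. Start with $x_0=e_1$ and present all the points $e_i+e_j$. On the domain consisting of these examples, Lemma 11 with $T=\binom n2$ and $B=2$ proves (b).

For (a), add a block $h_{Z'}$ of $\log n$ coordinates for every tournament $Z'$, read as an element of $[n]$. The concept is $h_Z$. Label $i$ has the two components $\{h_Z=i\}$ and $\{h_Z=i,\ a\in G_i\}$. In the example for $\{i,j\}$, set each $h_{Z'}$ to the winner of $\{i,j\}$ in $Z'$. In $x_0$, set each block to 1. The teacher assigns all examples to components of the second kind and gives the same feedback as before, so Lemma 11 applies unchanged. ∎

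### Proof of Theorem 3

We build many copies of a row-and-column construction, and complete all of them to a cover using one shared family of subcubes. The shared subcubes test binary digits on one side against random hash values on the other. This idea is adapted from the grid Ramsey colorings of Conlon et al. (2015).

**Hash functions.** Let $K$ be a power of two with $K\ge L:=5\log K$ and $K>1$. Given $f_1,\dots,f_L:[K^3]\to[K]$ and $W\subseteq[K^3]$, let $I(W)$ be the set of indices $s$ for which $f_s$ is constant on $W$. Call $W$ *critical* if $|W|=2$, or if $|W|\ge3$ and $I(W\setminus\{u\})\ne I(W)$ for every $u\in W$. We claim that the functions can be chosen so that
$$\sum_{W\text{ critical}}2^{|I(W)|}=O(L^3K^6).\tag{2}$$

Choose them uniformly and independently. For $|W|\ge2$ we have $\mathbb E\,2^{|I(W)|}\le(1+1/K)^L\le e$. So pairs contribute at most $eK^6$ in expectation.

Now let $W$ be critical of size $c\ge3$. For each $u\in W$, some $f_{s_u}$ is constant on $W\setminus\{u\}$ but not on $W$. The indices $s_u$ are distinct, because any two of the sets $W\setminus\{u\}$ intersect and have union $W$.

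For a given $W$ and given indices, this event has probability at most $K^{-c(c-2)}$. The remaining functions contribute a factor of at most $e$ to the expectation of $2^{|I(W)|}$. Thus sets of size $c$ contribute at most
$$e\,\frac{K^{3c}}{c!}\,L^cK^{-c(c-2)}=\frac{e\,(LK^{5-c})^c}{c!}.$$
Since $L\le K$, the sum over $c\ge3$ is $O(L^3K^6)$. This proves (2).

**The components.** Let $i$ range over $\{0,1\}^L$. Let $j=(p,u)$ range over pairs of a *block* $p\in\{0,1\}^{2\log K}$ and a position $u\in[K^3]$. The coordinates are the bits $a_i$ and $b_j$, and three addresses $\alpha\in\{0,1\}^L$, $\beta\in\{0,1\}^{2\log K}$ and $\gamma\in\{0,1\}^{3\log K}$. Thus $d=2K^5+10\log K$.

Fix a binary table $Z(g,i,j)$, where $g$ ranges over the values of $\gamma$. The subcubes with label 1 are:

- **(A)** For each $j=(p,u)$ and $s\le2\log K$: $b_j=1$ and $\beta_s\ne p_s$.
- **(B)** For each block $p$, critical $W$ and $\sigma\in\{0,1\}^{I(W)}$: $b_{p,u}=1$ for all $u\in W$; $\alpha$ agrees with $\sigma$ on $I(W)$; and $a_i=0$ for every $i$ that does not agree with $\sigma$ on $I(W)$.
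- **(Row)** For each $g,i$: $\gamma=g$, $\alpha=i$, $a=e_i$, and $b_j=0$ whenever $Z(g,i,j)=0$.

The subcubes with label 0 are:

- **(C)** For each $i$, $s\le L$, block $p$ and $v\in[K]$: $a_i=1$, $\alpha_s\ne i_s$, $\beta=p$, and $b$ is zero outside $\{(p,u):f_s(u)=v\}$.
- **(D)** $a=0$ and $b=0$.
- **(Column)** For each $g$ and $j=(p,u)$: $\gamma=g$, $\beta=p$, $b=e_j$, and $a_i=0$ whenever $Z(g,i,j)=1$.

There are $O(L^3K^8)$ subcubes of type (B) by (2), and $LK^8$ of type (C). The other types have $O(K^8)$ members in total.

**Subcubes with different labels are disjoint.** In every subcube with label 0, all the ones of $b$ lie in block $\beta$. Hence these subcubes miss (A).

Points in (B) have at least two ones in $b$, so they lie neither in (D) nor in a column. Suppose that a point lies in both (B) and (C). Then $f_s$ is constant on $W$, so $s\in I(W)$. Now $a_i=1$ forces $i_s=\sigma_s=\alpha_s$, which contradicts (C).

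Rows have $a=e_\alpha$, so they miss (C) and (D). Finally, row $(g,i)$ and column $(g',j)$ conflict on $\gamma$ if $g\ne g'$. Otherwise they conflict on $a_i$ if $Z(g,i,j)=1$, and on $b_j$ if $Z(g,i,j)=0$.

**The subcubes cover the cube.** Take a point outside (A), so that all the ones of $b$ lie in block $\beta$. Define
$$U=\{u:b_{\beta,u}=1\},\qquad S=\{s:\text{some }i\text{ has }a_i=1\text{ and }i_s\ne\alpha_s\}.$$
If $S$ meets $I(U)$, the point lies in (C). Assume therefore that $S\cap I(U)=\emptyset$.

If $|U|\ge2$, choose an inclusion-minimal $W\subseteq U$ with $|W|\ge2$ and $I(W)=I(U)$. This set is critical. The point lies in (B), with $p=\beta$ and $\sigma$ the restriction of $\alpha$.

If $|U|\le1$, then $I(U)=[L]$ and so $S=\emptyset$. Hence $a\in\{0,e_\alpha\}$, and $b$ is 0 or $e_j$ for some $j$ in block $\beta$. If both vectors are zero, the point lies in (D). If only $b$ is zero it lies in a row, and if only $a$ is zero it lies in a column. If neither is zero, it lies in a row when $Z(\gamma,\alpha,j)=1$ and in a column otherwise.

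**The bounds.** Every table $Z$ thus defines a concept with a representation of size $O(K^8\log^3K)$. For $j=(p,u)$, the point with $\gamma=g$, $\alpha=i$, $\beta=p$, $a=e_i$ and $b=e_j$ has label $Z(g,i,j)$. These $K^{13}$ points are therefore shattered.

Choose $K=\Theta((m/\log^3m)^{1/8})$ so that both the representation size and $d$ are at most $m$. Then $K^{13}=\Omega(m^{13/8}/\log^5m)$. For the mistake bound, start with $x_0=0$, present the shattered points, and apply Lemma 11 with $T=K^{13}$ and $B=2d$. This value of $B$ allows the teacher to return any feature. ∎

## References

R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory, Series A*, 43, 1986.

N. Alon, J. Balogh, and V. N. Potapov. Partitioning the hypercube into smaller hypercubes. arXiv:2401.00299, 2024.

O. Bar Oz, T. Lechner, and S. Sabato. Discriminative feature feedback with general teacher classes. arXiv:2510.07245, 2025.

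S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123, 1995.

D. Conlon, J. Fox, C. Lee, and B. Sudakov. On the grid Ramsey problem and related questions. *International Mathematics Research Notices*, 2015.

S. Dasgupta, A. Dey, N. Roberts, and S. Sabato. Learning from discriminative feature feedback. In *NeurIPS*, 2018.

S. Dasgupta and S. Sabato. Robust learning from discriminative feature feedback. In *AISTATS*, 2020. arXiv:2003.03946.

P. Erdős. On a problem in graph theory. *The Mathematical Gazette*, 47, 1963.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

S. Sabato. Improved robust algorithms for learning with discriminative feature feedback. In *AISTATS*, 2023. arXiv:2209.03753.

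Y. Tarannikov. On the number of partitions of the hypercube $\mathbf Z_q^n$ into large subcubes. arXiv:2411.04479, 2024.
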